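\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nx}[1]{\lVert #1\rVert_{\mc X}}

\title{\bf Linear Speedup in Robust Federated Q-Learning\\ Is Possible, but Computationally Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $M$ agents sample a common discounted Markov Decision Process (MDP) in order to learn its optimal Q-function, and a fraction $\varepsilon$ of them are adversarial. Existing guarantees stop improving once $M$ exceeds $1/\varepsilon^2$. We determine the best possible speedup, both with and without a limit on computation. Let $H$ be the effective horizon, and let $G$ bound the expected discounted number of visits to any state-action pair with a random transition. We prove that (i) the optimal speedup is $\min\{M,H/(G\varepsilon^2)\}$, up to logarithms; (ii) a polynomial-time algorithm attains $\min\{M,\sqrt M/\varepsilon,H/(G\varepsilon^2)\}$; and (iii) under the bipartite planted clique conjecture, no polynomial-time protocol does polynomially better. Thus, with a constant fraction of adversaries and a long horizon, linear speedup is statistically achievable, while efficient learners are held to a square-root speedup. The ordinary planted clique conjecture already implies a polynomial gap. Our upper bounds use $\tilde O(H^2)$ or more samples per pair at each agent, and logarithmically many rounds of table-sized messages.
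\end{abstract}

\section{Introduction}
Federated reinforcement learning (FRL) rests on a simple promise: $M$ agents facing the same environment should each need $M$ times fewer samples than a lone learner. The promise is kept when all agents are reliable~\cite{woo,salgia}. Maity and Mitra~\cite{mm1} asked how much of it survives when a fraction $\varepsilon$ of the agents are adversarial. With $T$ samples per state-action pair at each agent and effective horizon $H=1/(1-\gamma)$, they obtained the error bound
\[
\tilde O\Big(\frac{H^{5/2}}{\sqrt{T}}\Big(\frac1{\sqrt M}+\sqrt\varepsilon\Big)\Big).
\]
Their follow-up work~\cite{mm2} improves $\sqrt\varepsilon$ to $\varepsilon$, and shows that a term of order $\varepsilon/\sqrt T$ is unavoidable. These results suggest that the speedup is capped at $1/\varepsilon^2$, which is a constant when $\varepsilon$ is a constant. That conclusion, however, requires the sampling term and the corruption term to carry the same coefficient. We show that they need not.

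\textbf{The Setting.} We keep the tabular MDP, the synchronous sampling, the worst-case adversaries and the $\ell_\infty$ error criterion of~\cite{mm1}, and ask two questions.

\emph{What is the largest speedup that collaboration can deliver in the presence of adversaries? How much of it can be realized in polynomial time?}

\(\bullet\) \textbf{Algorithmic Contributions.} The algorithms of~\cite{mm1,mm2} aggregate each entry of the Q-table separately. An adversary can then insert a small bias into every entry, and these biases add up along a trajectory. In Section~\ref{sec:alg}, we develop \texttt{Joint Fed-Q}, which examines an agent's table as a whole and discounts agents whose deviations are correlated across entries. An integer parameter trades running time for accuracy.

\(\bullet\) \textbf{Theoretical Contributions.} Let $G\in[1,H]$ bound the expected discounted number of visits to a pair with a random transition. A lone agent has minimax error $\tilde\Theta(H^{3/2}/\sqrt T)$, so we say that a protocol has \emph{speedup} $u$ if its error is $\tilde O(H^{3/2}/\sqrt{uT})$. Our results are as follows.
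\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Protocols & Best speedup & Source\\
\hline
Unrestricted & $\min\{M,\ H/(G\varepsilon^2)\}$ & Theorems~\ref{thm:upper} and~\ref{thm:stat}\\
Polynomial time & $\min\{M,\ \sqrt M/\varepsilon,\ H/(G\varepsilon^2)\}$ & Theorems~\ref{thm:upper}, \ref{thm:stat} and~\ref{thm:comp}\\
Entrywise & at most $\min\{M,\ 1/\varepsilon^2\}$ & Theorem~\ref{thm:stat}\\
\hline
\end{tabular}
\end{center}
The first row is tight up to logarithms. The second is tight up to a factor $M^{\eta}$, for every $\eta>0$, under a planted clique assumption. We are not aware of an earlier statistical-computational gap for estimating the Q-function of a tabular MDP.

\textbf{Related Work.} Our results draw on three lines of research.

\(\bullet\) \textbf{Federated and Robust RL.} Without adversaries, the minimax rate is due to~\cite{azar}, and it is attained in the federated setting in~\cite{salgia}. With adversaries, the closest papers are~\cite{mm1,mm2}, and~\cite{chen} for online and offline learning. The Q-learning bounds of~\cite{mm1,mm2} and the regret bound of~\cite{chen} all saturate by $M=1/\varepsilon^2$. Our outer loop combines recentering~\cite{sidford,wainwright} with the use of a local model as a preconditioner~\cite{dane,osvi}.

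\(\bullet\) \textbf{High-Dimensional Robust Statistics.} Learning from untrusted batches was introduced in~\cite{qiao}. Our main observation is that robust Q-learning behaves like robust \emph{sparse} mean estimation with sparsity $H/G$, although nothing in the MDP is assumed sparse. Our aggregator borrows the semidefinite relaxation used in~\cite{bdls}, the removal of the diagonal from~\cite{dkk}, the repeated recentering of~\cite{cdg}, and the interpolation between polynomial time and exhaustive search from~\cite{dkwb}.

\(\bullet\) \textbf{Statistical-Computational Gaps.} In RL, such gaps are known under function approximation~\cite{kllm}. Planted clique reductions for sparse problems go back to~\cite{berthet,mawu}. For Gaussian robust sparse mean estimation, a statistical query lower bound appears in~\cite{dks}. Brennan and Bresler~\cite{bb} derive the Gaussian analogue of our $\sqrt\varepsilon/M^{1/4}$ threshold from a partite variant of planted clique. We follow their idea of rotating the rows of the input. Our rotation is a centered sparse random matrix, which needs no partite structure.

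\section{Background and Problem Formulation}
\textbf{MDP Model.} An MDP has finite state and action spaces $\mc S$ and $\mc A$, a transition kernel $P$, deterministic rewards $R\in[0,1]$, and a discount factor $\gamma$. We write $x=(s,a)$ for a state-action pair, $N=|\mc S||\mc A|$, and $H=1/(1-\gamma)$. The optimal Q-function solves $Q^*=R+\gamma PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

For an initial pair $x_0$ and a deterministic stationary policy followed thereafter, the \emph{occupancy measure} is $d(x)=\sum_{t\ge0}\gamma^t\Pr(x_t=x)$. Let $\mc D$ be the set of all such measures. Each has $\|d\|_1=H$. Let $\sigma(x)$ be the standard deviation of $\gamma V^*(s')$ for $s'\sim P(\cdot|x)$. With $\circ$ denoting the entrywise product, define
\[
\mathfrak s_1=\max_{d\in\mc D}\|d\circ\sigma\|_1,\qquad \mathfrak s_2=\max_{d\in\mc D}\|d\circ\sigma\|_2 .
\]

For $1\le G\le H$, let $\mathfrak M(H,G)$ be the class of MDPs with horizon $H$ such that $d(x)\le G$ for every $d\in\mc D$ and every pair $x$ whose transition is not deterministic. The class $\mathfrak M(H,H)$ contains every MDP with horizon $H$. If the state carries a clock, as in finite-horizon problems with time-varying dynamics, one can take $G=1$. If no transition probability exceeds $1/H$, one can take $G=2$.

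\textbf{Our Setting.} Each of $M$ agents observes $R$ and draws $T$ next states for every pair. All draws are independent. The agents communicate through a server, which outputs an estimate $\hat Q$. The running time of a protocol counts the work of the server and of the honest agents.

\textbf{Corruption Model.} The adversary knows the MDP, the protocol, and all samples drawn so far, including those of the current round. It may replace the messages of up to $\varepsilon M$ agents arbitrarily. Our upper bound lets it choose these agents anew in each round. Our lower bounds use a much weaker adversary: the corrupted agents are fixed in advance, and simply run the protocol on substituted samples.

\begin{problem}\label{prob}
Find the smallest error $\|\hat Q-Q^*\|_\infty$ that can be guaranteed on $\mathfrak M(H,G)$ by (i) an arbitrary protocol, and (ii) a polynomial-time protocol.
\end{problem}

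Throughout, $c$ and $C$ are positive universal constants that may change from line to line. For a confidence parameter $\delta\in(0,1)$, we set $L=10\log(2NMT/\delta)$ and $\alpha=\varepsilon+M^{-1/2}$.

\section{Algorithm}\label{sec:alg}
\textbf{Structure of the Algorithm.} \texttt{Joint Fed-Q} (Algorithm~\ref{alg:main}) runs for $K=\lceil\log_2(MT)\rceil$ epochs of two rounds each. Every round uses $n=\lfloor T/(2K)\rfloor$ fresh samples per pair at each agent. The first round estimates one Bellman backup accurately. The second propagates that estimate over the horizon.

\(\bullet\) \textbf{Joint Aggregation.} An error $\Delta\in\mathbb R^N$ in the backup changes the value of a policy by $d^\top\Delta$. When $G$ is small, $d$ is spread over many pairs, so a harmful attack must bias many entries together. The errors of an honest agent are independent across entries. A coordinated bias therefore appears in the off-diagonal second moments of the reports.

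Fix an integer \emph{level} $\ell$ with $1\le\ell\le\ell_{\max}:=\max\{1,\lceil\varepsilon^2M\rceil\}$, and let $B=\max\{1,\lceil\varepsilon\sqrt{M/\ell}\rceil\}$. We probe the reports with the matrices
\[
\mc X=\Big\{X\succeq0:\ \operatorname{tr}X\le1,\ \ X\in B\cdot\operatorname{conv}\{uv^\top: u,v\text{ are $\ell$-sparse},\ \|u\|_2,\|v\|_2\le1\}\Big\}.
\]
For $\ell=1$, the last constraint reads $\sum_{x,x'}|X_{xx'}|\le B$. Let $X^\circ$ denote $X$ with its diagonal set to zero. With $f=\lfloor\varepsilon M\rfloor$, define
\[
\mc W=\Big\{w\in[0,1/M]^M:\sum_iw_i=1-\frac fM\Big\},\qquad
F_m(w)=\max_{X\in\mc X}\sum_iw_i(z_i-m)^\top X^\circ(z_i-m),
\]
where the $z_i$ are the normalized reports of Algorithm~\ref{alg:agg}. The convex hull above consists of the sums of matrices supported on $\ell\times\ell$ blocks whose nuclear norms total at most one. Minimizing $F_m$ over $\mc W$ is therefore a semidefinite program of size $\mathrm{poly}(M)N^{O(\ell)}$.

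\begin{algorithm}[ht]
\caption{Joint Aggregation}\label{alg:agg}
\begin{algorithmic}[1]
\Require Reports $y_1,\dots,y_M\in\mathbb R^N$ and positive radii $\hat b\in\mathbb R^N$.
\State Set $z_i(x)=y_i(x)/\hat b(x)$, and let $m$ be the entrywise median of the $z_i$.
\State Project every $z_i$ onto the box $\{z:\|z-m\|_\infty\le2\}$.
\For{$\lceil\log_2M\rceil$ iterations}
\State Find $w\in\mc W$ minimizing $F_m$ to within $1/M$, and set $m\leftarrow\sum_iw_iz_i/\sum_iw_i$.
\EndFor
\State Output $\hat y=\hat b\circ m$.
\end{algorithmic}
\end{algorithm}

\(\bullet\) \textbf{Local Correction.} Given an accurate backup of the current value estimate $V_k$, the kernel is only needed to act on the small difference between the solution and $V_k$. Each agent's own empirical kernel is accurate enough for this purpose, so a plain median suffices in the second round.

\begin{algorithm}[ht]
\caption{\texttt{Joint Fed-Q}}\label{alg:main}
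\begin{algorithmic}[1]
\Require $T$, $\delta$, $\varepsilon$, and a level $\ell$. Initialize $Q_0=0$.
\For{$k=0,\dots,K-1$}
\State The server broadcasts $V_k=\max_aQ_k(\cdot,a)$.
\State For each $x$, agent $i$ draws $n$ samples of $R(x)+\gamma V_k(s')$. It uploads their mean $y_i(x)$ and the square root $\hat\sigma_i(x)$ of their unbiased sample variance.
\State The server sets $\hat b(x)=3\sqrt{L/n}\,\operatorname{median}_i\hat\sigma_i(x)+8HL/n$, runs Algorithm~\ref{alg:agg}, and broadcasts $\hat y$.
\State Agent $i$ forms an empirical kernel $\hat P_i$ from $n$ new samples per pair. It uploads the solution $Q^{(i)}$ of
\[
Q=\hat y+\gamma\hat P_i\big(\max\nolimits_aQ(\cdot,a)-V_k\big).
\]
\State The server lets $Q_{k+1}$ be the entrywise median of the uploads, clipped to $[0,H]$.
\EndFor
\State Output $\hat Q=Q_K$.
\end{algorithmic}
\end{algorithm}

Line 5 amounts to solving a known MDP, which takes polynomial time. The algorithm does not need to know $G$.

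\section{Main Results}
\begin{theorem}[\textbf{Achievable Rates}]\label{thm:upper}
Let $\varepsilon\le1/16$ and $T\ge CH^2L^3$. Define
\[
\rho_\ell=\frac1{\sqrt M}+\frac{\sqrt\varepsilon}{(\ell M)^{1/4}}.
\]
At level $\ell$, Algorithm~\ref{alg:main} runs in time $\mathrm{poly}(M,T)N^{O(\ell)}$. For every MDP, with probability at least $1-\delta$,
\begin{equation}\label{eq:inst}
\|\hat Q-Q^*\|_\infty\le CL^{3/2}\,\frac{\rho_\ell\,\mathfrak s_1+\varepsilon\,\mathfrak s_2}{\sqrt T}+CL^{5/2}\,\frac{(\rho_\ell+\varepsilon)H^2}{T}.
\end{equation}
In particular, on $\mathfrak M(H,G)$ the error is at most
\begin{align}
&CL^{3/2}\bigg(\frac{H^{3/2}}{\sqrt{MT}}+\varepsilon H\sqrt{\frac GT}\bigg)&&\text{for }\ell=\ell_{\max},\label{eq:statrate}\\
&CL^{3/2}\bigg(\frac{H^{3/2}}{\sqrt{MT}}+\frac{\sqrt\varepsilon\,H^{3/2}}{M^{1/4}\sqrt T}+\varepsilon H\sqrt{\frac GT}\bigg)&&\text{for }\ell=1\text{ (polynomial time)}.\label{eq:polyrate}
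\end{align}
\end{theorem}

Call a protocol \emph{entrywise} if, when all agents follow it, the law of its output is unchanged by permuting the agents' batches of samples, with a separate permutation for each pair. Value iteration with an entrywise median of the agents' backups is an example.

\begin{theorem}[\textbf{Statistical Limits}]\label{thm:stat}
Let $4\le H\le T$, $1\le G\le H$ and $\varepsilon<1/2$. For every protocol, there are an MDP in $\mathfrak M(H,G)$ with $|\mc S|\le H+2$ and $|\mc A|\le H$, and an attack, such that with probability at least $1/3$,
\[
\|\hat Q-Q^*\|_\infty\ge c\bigg(\frac{H^{3/2}}{\sqrt{MT}}+\varepsilon H\sqrt{\frac GT}\bigg).
\]
If the protocol is entrywise and $\varepsilon M\ge\log_2(20H)$, the second term can be replaced by $\varepsilon H^{3/2}/\sqrt T$.
\end{theorem}

It remains to explain the middle term of~\eqref{eq:polyrate}. The \emph{planted clique conjecture} states that, for every $\eta>0$, no randomized polynomial-time test distinguishes a uniformly random graph on $m$ vertices from one with a randomly planted clique of size $O(m^{1/2-\eta})$. Here, to distinguish means to have both error probabilities at most $1/4$ along the sequence of sizes. We also use its bipartite form; see~\cite{bb}.

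\begin{assumption}[\textbf{Bipartite Planted Clique}]\label{as:bpc}
Let $\eta\in(0,1/2)$, and let $m$ and $D$ be polynomially related. No randomized polynomial-time test distinguishes an $m\times D$ matrix of independent fair bits from one in which a uniformly random $\lceil m^{1/2-\eta}\rceil\times\lceil D^{1/2-\eta}\rceil$ submatrix has been set to one.
\end{assumption}

\begin{theorem}[\textbf{Computational Limits}]\label{thm:comp}
Fix $\eta\in(0,1/12]$. Let $\varepsilon,H,G,T$ be functions of $M$, computable in time $\mathrm{poly}(M)$, with
\[
M^{-1/2}\le\varepsilon\le1/16,\qquad 1\le G\le H,\qquad 4\le H\le T\le\mathrm{poly}(M).
\]
Under Assumption~\ref{as:bpc}, no polynomial-time protocol guarantees, for all large $M$, that
\begin{equation}\label{eq:hard}
\|\hat Q-Q^*\|_\infty\le M^{-\eta}\,\frac{\sqrt\varepsilon\,H^{3/2}}{M^{1/4}\sqrt T}
\end{equation}
with probability at least $0.9$, for every attack and every MDP in $\mathfrak M(H,G)$ with $|\mc S|\le H+2$ and $|\mc A|\le\max\{M,H^3\}$. If $H/G\le M^{1/2-2\eta}$, the ordinary planted clique conjecture suffices.
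\end{theorem}

The proofs are given in Section~\ref{sec:analysis}.

\textbf{Discussion.} When $\varepsilon\le M^{-1/2}$, the middle term of~\eqref{eq:polyrate} is dominated by the first. The three theorems therefore answer both parts of Problem~\ref{prob} in the range covered by Theorem~\ref{thm:upper}, the second part conditionally.

\(\bullet\) \textbf{Speedup Beyond $1/\varepsilon^2$.} In~\eqref{eq:inst} at level $\ell_{\max}$, sampling noise is charged in $\ell_1$ along the occupancy measure, while corruption is charged only in $\ell_2$. For $G=1$ and constant $\varepsilon$, the speedup is linear all the way to $M=H$, whereas entrywise protocols gain only a constant factor. For $G=H$, the rates~\eqref{eq:statrate} and~\eqref{eq:polyrate} coincide, and reduce the horizon dependence of~\cite{mm1} from $H^{5/2}$ to $H^{3/2}$.

\(\bullet\) \textbf{The Square-Root Barrier.} For $G=1$, $H\ge M$ and constant $\varepsilon$, the optimal speedup is $M$, and the optimal polynomial-time speedup is $\sqrt M$. Under the ordinary planted clique conjecture, the choice $\varepsilon=M^{-1/4}$ and $H/G=M^{0.4}$ gives speedups $M^{0.9}$ and $M^{0.75}$. The barrier holds even if the server receives all raw data.

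The threshold has a simple interpretation. To hide an advantage of $\mu$ local standard errors, the adversaries must shift their reports by $\mu/\varepsilon$. This changes covariances by about $\mu^2/\varepsilon$, which is visible in a single entry of the covariance matrix only above the level $1/\sqrt M$.

\(\bullet\) \textbf{Trading Time for Speedup.} In time $N^{O(\ell)}$, the algorithm attains speedup $\min\{M,\sqrt{\ell M}/\varepsilon,H/(G\varepsilon^2)\}$. We prove optimality only at the two ends of this curve.

\(\bullet\) \textbf{Communication.} Each agent uploads $3K$ tables over $2K=O(\log(MT))$ rounds. The $\tilde\Omega(H)$ round lower bound of~\cite{salgia} concerns algorithms that average local Q-learning iterates, and does not apply here.

\section{Analysis}\label{sec:analysis}
\subsection{The Upper Bound}
We measure aggregation errors in the norm $\nx v=\max_{X\in\mc X}\sqrt{v^\top Xv}$. It satisfies, for all $a,v\in\mathbb R^N$,
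\begin{equation}\label{eq:norm}
\|v\|_\infty\le\nx v\le\sqrt{B\ell}\,\|v\|_\infty,\qquad
|a^\top v|\le\Big(\|a\|_2+\frac{\|a\|_1}{\sqrt{B\ell}}\Big)\nx v .
\end{equation}
The upper bound on $\nx v$ follows from the last constraint defining $\mc X$. For the other claims, note that a unit vector $u$ with at most $B\ell$ nonzero entries splits into $B$ pieces that are $\ell$-sparse and whose norms sum to at most $\sqrt B$. Hence $uu^\top\in\mc X$. So the $B\ell$ largest entries of $v$ have Euclidean norm at most $\nx v$, and every other entry has magnitude at most $\nx v/\sqrt{B\ell}$. This proves~\eqref{eq:norm}.

The definitions of $\ell_{\max}$ and $B$ also give
\begin{equation}\label{eq:par}
\sqrt{\ell/M}\le\alpha,\qquad \sqrt{B\ell/M}\le B\sqrt{\ell/M}\le2\alpha,\qquad \alpha/\sqrt{B\ell}\le\rho_\ell .
\end{equation}

\begin{lemma}[\textbf{Regularity of Clean Reports}]\label{lem:reg}
Let $\xi_1,\dots,\xi_M\in[-1,1]^N$ be i.i.d.\ vectors with independent, centered coordinates. With probability at least $1-4Ne^{-L}$, the following hold for all $X\in\mc X$ and all $v\in[0,1/M]^M$ with $\sum_iv_i\le2\varepsilon$:
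\[
\text{(a) }\ \Big\|\frac1M\sum_i\xi_i\Big\|_{\mc X}\le C\alpha\sqrt L,\qquad
\text{(b) }\ \Big|\frac1M\sum_i\xi_i^\top X^\circ\xi_i\Big|\le C\alpha L,\qquad
\text{(c) }\ \sum_iv_i\,\xi_i^\top X\xi_i\le C\alpha L .
\]
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $\|M^{-1}\sum_i\xi_i\|_\infty\le\sqrt{2L/M}$ except with probability $2Ne^{-L}$. Part (a) then follows from~\eqref{eq:norm} and~\eqref{eq:par}.

For a symmetric matrix $A$, let $\|A\|_{(2\ell)}$ be the largest operator norm of a principal submatrix of order at most $2\ell$. Then $|\langle X,A\rangle|\le B\|A\|_{(2\ell)}$ for $X\in\mc X$, and $\|A^\circ\|_{(2\ell)}\le2\|A\|_{(2\ell)}$. With independent random signs $\epsilon_i$, define
\[
A_1=\frac1M\sum_i\big(\xi_i\xi_i^\top-\E\xi_i\xi_i^\top\big),\qquad A_2=\frac1M\sum_i\epsilon_i\xi_i\xi_i^\top .
\]
For a unit vector $a$, the variable $a^\top\xi_i$ is $1$-sub-Gaussian, so
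\begin{equation}\label{eq:mgf}
\E\exp\big((a^\top\xi_i)^2/4\big)\le\sqrt2 .
\end{equation}
Bernstein's inequality gives $|a^\top A_ja|\le C(\sqrt{t/M}+t/M)$ except with probability $2e^{-t}$. Take a union bound over $1/4$-nets of the unit spheres on all supports of size $\min\{2\ell,N\}$. These nets have at most $(9N)^{2\ell}$ points in total. Integrating the tail and using~\eqref{eq:par}, we obtain
\begin{equation}\label{eq:mom}
B\,\big(\E\|A_j\|_{(2\ell)}^L\big)^{1/L}\le CB\Big(\sqrt{\frac{\ell L}M}+\frac{\ell L}M\Big)\le C\alpha L,\qquad j=1,2 .
\end{equation}
Since $\E\xi_i\xi_i^\top$ is diagonal, the left side of (b) equals $|\langle X,A_1^\circ\rangle|$. By~\eqref{eq:mom} and Markov's inequality, (b) holds except with probability $e^{-L}$.

For (c), let $\tau_i(X)=\xi_i^\top X\xi_i$ and $\psi(t)=\max\{t-4L,0\}$. Then
\[
\sum_iv_i\tau_i(X)\le8\varepsilon L+\E\psi(\tau_1(X))+Z,\qquad
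Z:=\sup_{X\in\mc X}\Big|\frac1M\sum_i\psi(\tau_i(X))-\E\psi(\tau_1(X))\Big| .
\]
Diagonalizing $X$ and applying Jensen's inequality to~\eqref{eq:mgf} gives $\E e^{\tau_1(X)/4}\le\sqrt2$. Hence $\E\psi(\tau_1(X))\le6e^{-L}\le\alpha$. The function $\psi$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle~\cite[Lemma 6.3 and Theorem 4.12]{lt} therefore give
\[
(\E Z^L)^{1/L}\le4\Big(\E\sup_{X\in\mc X}|\langle X,A_2\rangle|^L\Big)^{1/L}\le C\alpha L .
\]
Markov's inequality proves (c), except with probability $e^{-L}$.
\end{proof}

The next lemma controls all linear functionals at once. This matters because the server does not know the occupancy measures.

\begin{lemma}[\textbf{Guarantee for Joint Aggregation}]\label{lem:agg}
Let $\varepsilon\le1/16$. Let $y_1,\dots,y_M$ be i.i.d.\ vectors with independent coordinates and mean $\mu$, such that $|y_i(x)-\mu(x)|\le b(x)$ for a fixed positive vector $b$. With probability at least $1-4Ne^{-L}$, the following holds for every replacement of at most $\varepsilon M$ vectors, every $\hat b\ge b$, and every $a\in\mathbb R^N$. The output of Algorithm~\ref{alg:agg} satisfies
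\[
|a^\top(\hat y-\mu)|\le C\sqrt L\,\big(\varepsilon\|a\circ\hat b\|_2+\rho_\ell\|a\circ\hat b\|_1\big).
\]
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:reg} for the clean vectors $(y_i-\mu)/b$, with division taken entrywise. The set $\mc X$ is closed under $X\mapsto\Lambda X\Lambda$ for diagonal $\Lambda$ with entries in $[0,1]$. So (a)--(c) also hold for $\xi_i=(y_i-\mu)/\hat b$, however $\hat b$ was chosen.

Put $\nu=\mu/\hat b$, and fix a set $\mc G$ of exactly $M-f$ uncorrupted agents. The initial median is within $1$ of $\nu$ in $\ell_\infty$. The projection thus leaves $z_i=\nu+\xi_i$ unchanged for $i\in\mc G$. All points and all centers stay in the box, so $\|z_i-m\|_\infty\le4$ throughout.

Fix $w\in\mc W$. Set $v_i=1/M-w_i$ for $i\in\mc G$, and $v_i=1/M$ otherwise. Then $\sum_iv_i\le2\varepsilon$, and for any function $g$,
\[
\sum_{i\in\mc G}w_ig(\xi_i)=\frac1M\sum_ig(\xi_i)-\sum_iv_ig(\xi_i).
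\]
By (c) and the Cauchy--Schwarz inequality, $\nx{\sum_iv_i\xi_i}\le\sqrt{2\varepsilon\cdot C\alpha L}$. Also, $|\xi_i^\top X^\circ\xi_i|\le\xi_i^\top X\xi_i+1$. Combining these facts with (a)--(c) yields
\begin{equation}\label{eq:good}
\Big\|\sum_{i\in\mc G}w_i\xi_i\Big\|_{\mc X}\le\beta:=C\alpha\sqrt L,\qquad
\Big|\sum_{i\in\mc G}w_i\xi_i^\top X^\circ\xi_i\Big|\le C\alpha L .
\end{equation}

Consider an iteration with center $m$, and let $u=\nu-m$ and $r=\nx u$. Since $\operatorname{tr}X\le1$ and $\|\cdot\|_\infty\le\nx\cdot$, we have $|u^\top X^\circ u|\le r^2$ and $|u^\top X^\circ u'|\le2r\nx{u'}$ for all $u'$. Expanding the quadratic form and using~\eqref{eq:good}, we get, for every $w\in\mc W$ and $X\in\mc X$,
\[
\Big|\sum_{i\in\mc G}w_i(z_i-m)^\top X^\circ(z_i-m)\Big|\le\Gamma:=r^2+4\beta r+C\alpha L .
\]
The weights equal to $1/M$ on $\mc G$ and zero elsewhere lie in $\mc W$. The computed weights $w$ therefore satisfy $F_m(w)\le\Gamma+1/M$. Subtract the contribution of $\mc G$, and restore the diagonal at a cost of at most $16\varepsilon$. For every $X\in\mc X$, this gives
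\[
\sum_{i\notin\mc G}w_i(z_i-m)^\top X(z_i-m)\le2\Gamma+\frac1M+16\varepsilon\le3r^2+16\beta^2+C\alpha L .
\]
The weights outside $\mc G$ total at most $\varepsilon$. By Cauchy--Schwarz, $\nx{\sum_{i\notin\mc G}w_i(z_i-m)}\le\sqrt{3\varepsilon}\,r+C\beta$. The new center $m^+$ obeys
\[
\Big(1-\frac fM\Big)(m^+-\nu)=\sum_{i\in\mc G}w_i\xi_i+\sum_{i\notin\mc G}w_i(z_i-m)-\sum_{i\notin\mc G}w_iu .
\]
Since $\varepsilon\le1/16$, we conclude that
\[
\nx{m^+-\nu}\le\tfrac{16}{15}\big(\tfrac{\sqrt3}4+\tfrac1{16}\big)r+C\beta\le r/\sqrt2+C\beta .
\]
Initially, $r\le\sqrt{B\ell}\le2\alpha\sqrt M$. After $\lceil\log_2M\rceil$ iterations, $\nx{m-\nu}\le C\alpha\sqrt L$. To finish, apply~\eqref{eq:norm} to the vector $a\circ\hat b$, and use~\eqref{eq:par} together with $\alpha\|\cdot\|_2\le\varepsilon\|\cdot\|_2+\rho_\ell\|\cdot\|_1$.
\end{proof}

Let $e_k=\|Q_k-Q^*\|_\infty$. We now show that each epoch halves this error, up to the target accuracy.

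\begin{lemma}[\textbf{Progress in One Epoch}]\label{lem:epoch}
Let $\varepsilon\le1/16$ and $n\ge CH^2L^2$. Conditionally on the earlier epochs, with probability at least $1-10MNe^{-L}$,
\[
e_{k+1}\le\frac{e_k}2+CW,\qquad W:=\frac{L(\rho_\ell\mathfrak s_1+\varepsilon\mathfrak s_2)}{\sqrt n}+\frac{L^{3/2}(\rho_\ell+\varepsilon)H^2}{n}.
\]
\end{lemma}
\begin{proof}
\emph{First round.} Let $y=R+\gamma PV_k$, and let $\sigma_k(x)$ be the standard deviation of $\gamma V_k(s')$ under $P(\cdot|x)$. Note that $\sigma_k\le\sigma+e_k$. Set $b=2\sigma_k\sqrt{2L/n}+2HL/n$. Here $y_i$ and $\hat\sigma_i$ denote the statistics of all $M$ agents before corruption. By Bernstein's inequality and~\cite[Theorem 10]{mp}, each of the bounds
\[
|y_i(x)-y(x)|\le b(x)/2,\qquad |\hat\sigma_i(x)-\sigma_k(x)|\le2H\sqrt{L/n}
\]
fails with probability at most $2e^{-L}$. A median lies in the range of the honest reports. So, when the second bound holds for all $i$ and $x$,
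\begin{equation}\label{eq:radii}
b\le\hat b\le3(\sigma+e_k)\sqrt{L/n}+14HL/n .
\end{equation}

Condition on the event that the first bound holds for all $i$ and $x$. This event restricts each of the independent variables $y_i(x)$ separately. They therefore remain independent, and identically distributed across agents. Their conditional mean $\mu$ satisfies $|y_i-\mu|\le b$ and $|\mu-y|\le4He^{-L}\le b/M$ entrywise. Apply Lemma~\ref{lem:agg} with $a=d\in\mc D$. Using~\eqref{eq:radii} and $\|d\|_2\le\|d\|_1=H$, we find
\begin{equation}\label{eq:E}
E:=\max_{d\in\mc D}|d^\top(\hat y-y)|\le CW+\frac{CLH}{\sqrt n}\,e_k\le CW+\frac{e_k}4 .
\end{equation}

\emph{Second round.} Let $\tilde Q$ and $\tilde V$ be the optimal value functions for the true kernel and the reward $R+\hat y-y$. This change of reward moves every entry of the Q-function of every deterministic stationary policy by at most $E$. Hence $\|\tilde Q-Q^*\|_\infty\le E$. Moreover, $\tilde Q=\hat y+\gamma P(\tilde V-V_k)$. Subtracting this from the equation solved by an honest agent gives
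\[
\|Q^{(i)}-\tilde Q\|_\infty\le\gamma\|Q^{(i)}-\tilde Q\|_\infty+\|(\hat P_i-P)(\tilde V-V_k)\|_\infty .
\]
The vector $\tilde V-V_k$ is fixed before the second-round samples are drawn, and its $\ell_\infty$ norm is at most $E+e_k$. By Hoeffding's inequality, except with probability $2MNe^{-L}$, every uncorrupted upload satisfies
\[
\|Q^{(i)}-\tilde Q\|_\infty\le H\sqrt{2L/n}\,(E+e_k)\le(E+e_k)/8 .
\]
The median obeys the same bound, and clipping cannot increase the distance to $Q^*$. Thus $e_{k+1}\le9E/8+e_k/8$, and~\eqref{eq:E} completes the proof.
\end{proof}

We also need the total variance bound of~\cite{azar}, in a form that covers every policy.

\begin{lemma}[\textbf{Total Variance}]\label{lem:var}
On $\mathfrak M(H,G)$, we have $\mathfrak s_1\le\sqrt2H^{3/2}$ and $\mathfrak s_2\le H\sqrt{2G}$.
\end{lemma}
\begin{proof}
Let $x_t=(s_t,a_t)$ be the trajectory that defines $d\in\mc D$. We have $0\le\gamma PV^*(x_t)\le V^*(s_t)\le H$. Shifting the time index and then telescoping,
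\begin{align*}
\sum_xd(x)\sigma(x)^2&=\sum_t\gamma^t\,\E\big[\gamma^2V^*(s_{t+1})^2-(\gamma PV^*(x_t))^2\big]
\le\sum_t\gamma^t\,\E\big[V^*(s_t)^2-(\gamma PV^*(x_t))^2\big]\\
&\le2H\sum_t\gamma^t\,\E\big[V^*(s_t)-\gamma V^*(s_{t+1})\big]\le2H^2 .
\end{align*}
The first claim follows by Cauchy--Schwarz. The second holds because $d(x)\le G$ whenever $\sigma(x)>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Since $K\le L$, we have $n\ge T/(4L)$, and Lemma~\ref{lem:epoch} applies. It holds in all epochs except with probability $10KMNe^{-L}\le\delta$. On this event, $e_K\le2^{-K}H+CW\le H/(MT)+CW$, which gives~\eqref{eq:inst}. As $T\ge H^2L^3$, the last term of~\eqref{eq:inst} is at most $CL(\rho_\ell+\varepsilon)H/\sqrt T$. Lemma~\ref{lem:var} now yields~\eqref{eq:polyrate}. It also yields~\eqref{eq:statrate}, because $\rho_{\ell_{\max}}\le2/\sqrt M$.
\end{proof}

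\subsection{The Statistical Lower Bound}
Both lower bounds use the following \emph{chain MDP}. It has $h=\lfloor H/G\rfloor$ stations, an absorbing goal after the last station, and an absorbing trap. The reward is one at the goal and zero elsewhere. At station $j$, action $a$ leads to the trap with probability $p(j,a)/H$, where $p(j,a)\in[0,1]$. Otherwise, the state advances by one with probability $1/G$, and stays put with probability $1-1/G$. Each station is visited at most $G$ times in expectation, so the chain lies in $\mathfrak M(H,G)$. The \emph{null chain} has $p\equiv1/2$.

\begin{lemma}[\textbf{Sensitivity of the Chain}]\label{lem:chain}
Let $H\ge4$ and $\Delta\in[0,1/2]$. If $\min_ap(j,a)=1/2-\Delta$ at every station, then the optimal value $V^*(1)$ at the first station exceeds that of the null chain by at least $cH\Delta$.
\end{lemma}
\begin{proof}
Let $p$ be the common minimum, and put $z=\gamma(1-p/H)$. The Bellman equation reads $V^*(j)=z\,[V^*(j+1)/G+(1-1/G)V^*(j)]$. Hence $V^*(1)=H\phi(p)^h$, where $1/\phi(p)=1+G(1/z-1)$. Since $1/z-1\le4/H$, we have $\phi\ge1/5$ and $\phi^h\ge e^{-4}$. Furthermore,
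\[
-(\log\phi)'(p)=\frac{G\gamma\,\phi(p)}{Hz^2}\ge\frac G{5H}.
\]
The value thus increases by at least $e^{-4}hG\Delta/5$, and $hG\ge H/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stat}}]
Use chains with $h$ actions. In each of three cases, we compare the null chain with chains as in Lemma~\ref{lem:chain}, and show that the laws of the output are within total variation distance $1/10$. The protocol then errs by $cH\Delta$ with probability at least $1/3$ on one of these chains. Taking the case with the larger $\Delta$ gives the stated sums.

\emph{Sampling term.} One transition with $p=1/2-\Delta$ has $\chi^2$-divergence at most $3\Delta^2/H$ from one with $p=1/2$. Independently at each station, give one uniformly random action the parameter $1/2-\Delta$. Corrupt nobody. For the resulting mixture over all the data,
\[
1+\chi^2\le\Big(1+\frac{\exp(3MT\Delta^2/H)-1}{h}\Big)^h .
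\]
With $\Delta=\frac1{10}\sqrt{H/(MT)}$, we get $\chi^2\le0.04$, and the total variation distance is at most $1/10$.

\emph{Corruption term.} Give the first action at every station the parameter $1/2-\Delta$, with $\Delta=\frac{\varepsilon}{30}\sqrt{H/(hT)}\ge\frac{\varepsilon}{30}\sqrt{G/T}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of one agent's data under the two chains. By Pinsker's inequality, they are within total variation distance $\varepsilon':=\varepsilon/20$.

We use the mixture argument of~\cite{cgr}. The measure $(1-\varepsilon')\max\{\mathbb P_0,\mathbb P_1\}$ has mass at most one. So there are laws $\mathbb F_0$ and $\mathbb F_1$ with
\[
(1-\varepsilon')\mathbb P_0+\varepsilon'\mathbb F_0=(1-\varepsilon')\mathbb P_1+\varepsilon'\mathbb F_1 .
\]
Corrupt each agent independently with probability $\varepsilon'$, and give it data from the corresponding $\mathbb F$. The two experiments then coincide. If more than $\varepsilon M$ agents are selected, abandon the attack. By Markov's inequality, this has probability at most $1/20$ in each experiment.

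\emph{Entrywise protocols.} Take $\Delta=\frac\varepsilon{30}\sqrt{H/T}$, and apply the same mixture identity separately to each of the $h$ altered pairs. Each pair needs a $\mathrm{Binomial}(M,\varepsilon')$ number of fake batches. By the Chernoff bound, all these numbers are at most $\varepsilon M$, except with probability $h2^{-\varepsilon M}\le1/20$. Permute the batches of each pair so that the fake ones belong to the first $\lfloor\varepsilon M\rfloor$ agents. This is a valid attack, and the permutations do not change the law of the output.
\end{proof}

\subsection{The Computational Lower Bound}
We turn a matrix of bits into data for a chain MDP. Planted columns become superior actions. Planted rows determine a coalition of agents whose data conceal that superiority.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:comp}}]
Suppose a polynomial-time protocol achieves~\eqref{eq:hard}. With $h=\lfloor H/G\rfloor$, set
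\[
D=\max\big\{M,\lceil h^{1/(1/2-2\eta)}\rceil\big\},\qquad \kappa=\lceil M^{1/2-\eta}\rceil,\qquad \kappa'=\lceil D^{1/2-\eta}\rceil\ge hD^\eta .
\]
The input is an $M\times D$ matrix of fair bits. In the planted case, a submatrix $U\times U'$ is set to one. We only assume that $\kappa\le|U|\le3\kappa$, that $|U'|\ge\kappa'$, and that $U'$ is uniform given its size.

Assign $\lfloor D/h\rfloor\le\max\{M,H^3\}$ columns to each station as its actions, and discard the remaining columns. In the planted case, every station receives a column of $U'$, except with probability $h\exp(-\kappa'/(2h))=o(1)$.

\emph{Step 1: From bits to Gaussians.} This step follows~\cite{mawu}. Let $\mu_0=1/\log M$, and let $g_0$ and $g_1$ be the densities of $\mc N(0,1)$ and $\mc N(\mu_0,1)$. Let $g$ be $g_1$ conditioned on $\{g_1\le\frac32g_0\}$. The excluded set has $g_1$-probability at most $\exp(-c\log^2M)$, so $g\le2g_0$ for large $M$. Replace each one by a draw from $g$, and each zero by a draw from $2g_0-g$. A fair bit becomes exactly $\mc N(0,1)$.

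Up to total variation $o(1)$, the resulting matrix $Z$ has independent unit-variance Gaussian entries, given the planted sets. Their mean is $\mu_0$ on $U\times U'$ in the planted case, and zero otherwise.

\emph{Step 2: Moving the signal to the majority.} Draw an $M\times M$ matrix $E$ of independent $\mathrm{Bernoulli}(q)$ entries, where $q=\varepsilon/(6\kappa)$. Define
\[
\Theta=\frac{q\mathbf 1\mathbf 1^\top-E}{\sqrt{Mq}\,\log M}.
\]
By the matrix Bernstein inequality~\cite{tropp}, the numerator has operator norm at most $C(\sqrt{Mq\log M}+\log M)$ with probability $1-o(1)$. Since $\varepsilon\ge M^{-1/2}$, we have $Mq\ge M^\eta/12$. Hence $\|\Theta\|_{\rm op}\le1$ with probability $1-o(1)$, and we abort otherwise. With a fresh standard Gaussian matrix $Z'$, form
\[
Y=\Theta Z+(I-\Theta\Theta^\top)^{1/2}Z' .
\]
Given $E$, $U$ and $U'$, the entries of $Y$ are again independent unit-variance Gaussians. A planted column has mean $\mu_0\Theta\mathbf 1_U$. Every other column has mean zero.

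Let $\mc B$ be the set of rows $i$ such that $E_{ij}=1$ for some $j\in U$. Its size is binomial with mean at most $3\kappa qM=\varepsilon M/2$. So $|\mc B|\le\varepsilon M$ with probability $1-o(1)$. Crucially, all rows outside $\mc B$ have \emph{exactly the same} mean on the planted columns, namely
\begin{equation}\label{eq:mu}
\mu=\frac{\mu_0\,q\,|U|}{\sqrt{Mq}\,\log M}\ \ge\ \frac{c\sqrt\varepsilon}{M^{1/4+\eta/2}\log^2M}.
\end{equation}
Also, $\mu\le1$ for large $M$.

\emph{Step 3: From Gaussians to transitions.} Let $T'=\lceil(T/H)\log^2M\rceil$. For each agent $i$ and column $x$, draw standard Gaussians $\zeta_1,\dots,\zeta_{T'}$, and let $\bar\zeta$ be their average. If $Y_{ix}\sim\mc N(\theta,1)$, the variables $Y_{ix}/\sqrt{T'}+\zeta_t-\bar\zeta$ are i.i.d.\ $\mc N(\theta/\sqrt{T'},1)$. The indicators that they are negative are therefore i.i.d.\ bits with mean $\Phi(-\theta/\sqrt{T'})$, where $\Phi$ is the standard normal distribution function.

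Generate each of agent $i$'s $T$ transitions from $x$ as follows. With probability $1/H$, read the next unused bit, and move to the trap if it is one. In all other cases, advance with probability $1/G$ and stay put otherwise. The supply of bits runs out with probability at most $2^{-T'}$ for each $(i,x)$, which is $o(1)$ in total. Up to this error, we obtain i.i.d.\ transitions with parameter $p=\Phi(-\theta/\sqrt{T'})$. Transitions from the goal and the trap are deterministic.

\emph{Step 4: The test.} Simulate the protocol on these samples. In the unplanted case, all agents hold data from the null chain. In the planted case, condition on $E$, $U$ and $U'$. The agents outside $\mc B$ hold independent data from one common chain. Its parameter is $1/2-\Delta$ on the columns of $U'$ and $1/2$ elsewhere, where
\[
\Delta=\frac12-\Phi\Big(-\frac\mu{\sqrt{T'}}\Big)\ge\frac\mu{5\sqrt{T'}}.
\]
The agents in $\mc B$ run the protocol on other samples, which is a valid attack. By Lemma~\ref{lem:chain} and~\eqref{eq:mu}, $V^*(1)$ exceeds its null value by at least
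\[
cH\Delta\ge\frac{c\,M^{-\eta/2}}{\log^3M}\cdot\frac{\sqrt\varepsilon\,H^{3/2}}{M^{1/4}\sqrt T}.
\]
For large $M$, this is more than three times the right side of~\eqref{eq:hard}. Declare the input planted if $\max_a\hat Q(1,a)$ exceeds the null value by more than twice that right side. Both error probabilities are at most $0.1+o(1)$.

Every step takes polynomial time. Carrying out the Gaussian sampling and the matrix square root to polynomially many bits changes the law of the discrete samples by $o(1)$. This contradicts Assumption~\ref{as:bpc}.

Finally, suppose $H/G\le M^{1/2-2\eta}$. Then $D=M$ and $\kappa'=\kappa$. Given a graph on $2M$ vertices that may contain a planted clique of size $4\kappa$, use the adjacency matrix between its first and last $M$ vertices as the input. In the planted case, each half contains between $\kappa$ and $3\kappa$ clique vertices with probability $1-o(1)$. The same test therefore contradicts the ordinary planted clique conjecture.
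\end{proof}

\section{Conclusion}
We determined the statistical limit on collaborative speedup in robust federated Q-learning and, assuming hardness of planted clique, the computational limit. The ceiling of $1/\varepsilon^2$ can be exceeded whenever trajectories seldom revisit a pair. Beyond that ceiling, additional agents help linearly in principle, but only at a square-root rate in polynomial time. Three questions remain open: the rates when $T$ is below $H^2$, the optimality of the intermediate levels $\ell$, and whether the barrier for constant $\varepsilon$ follows from the ordinary planted clique conjecture.

\end{document}
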